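# A Short Proof of Asymptotic Normality for Integrating Multiple Secondary Outcomes: The PEPSI Estimator in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary outcomes recorded in a study can sharpen the analysis of its primary outcome. The PEPSI estimator of Deng et al. (2025) fits each secondary model by penalized empirical likelihood and then re-weights the primary estimating equation. Their main theorem gives consistency and an explicit normal limit. We give a short, self-contained proof that neither differentiates the empirical likelihood nor derives the limiting distribution of the secondary estimates.

We assume i.i.d. data, fixed dimensions, nondegenerate and continuously differentiable estimating functions with moment bounds of order at most two, and SCAD tuning at the usual rate. We also assume that the number of principal components is chosen consistently. This is automatic when the secondary estimating functions are not collinear, and an example shows that it cannot be dropped. The proof concerns solutions near the true values. It extends to global solutions under compactness, identification and one further restriction on the tuning.

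## 1 Introduction

A biomedical study usually records many outcomes besides the one it was designed to examine. When these are associated with the primary outcome, they can reduce the variance of the primary analysis. The difficulty is to obtain this gain without specifying a joint model for all outcomes.

Chen et al. (2022) did so with empirical likelihood weights built from an over-identified working model, and Chen et al. (2023) allowed several such models. Deng et al. (2025) removed the need to supply the over-identification by letting a penalty find zero coefficients. They treat one secondary outcome first (PSI, their Theorem 1) and then several (PEPSI, their Theorem 2 and main result). Their development passes through the asymptotic variance of the fitted secondary estimating functions. That variance belongs to the oracle distribution theory of penalized empirical likelihood (Leng and Tang, 2012), which builds on the joint expansion of parameter and Lagrange multiplier in Qin and Lawless (1994).

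In this paper, we show that the main theorem does not need this distribution theory. Under the conditions of Section 2.2, three observations suffice.

1. The PEPSI weights contain a matrix that annihilates the first-order effect of estimating the nonzero secondary coefficients. Only a root-$n$ rate and the correct zero pattern are therefore needed.
2. The rate and the zero pattern each follow from comparing the penalized loss at two points.
3. The principal component step is a continuous function of a covariance matrix, so individual eigenvectors need not be followed.

We import no result on empirical likelihood or penalized estimation. With one further step, the same lemmas also give the single-outcome theorem and the optimality corollary.

The ingredients have earlier sources. The first observation is an instance of orthogonality in the sense of Neyman (1959); see also Chernozhukov et al. (2018). Lemma 1 adapts arguments of Owen (1990) and Newey and Smith (2004). Comparing an estimate with its zeroed version is due to Fan and Li (2001). Chang et al. (2018) make that comparison for empirical likelihood in growing dimension by bounding derivatives, whereas we hold the multiplier fixed. Lemma 3 is the usual calculation for re-weighted averages (Back and Brown, 1993; Qin and Lawless, 1994; Chen et al., 2022). Our contribution is to combine these ideas into a complete proof that bypasses the oracle expansion.

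The conditions and proofs of Deng et al. are in a supplement that was not available to us. We therefore prove their conclusions under conditions stated in full below. Our comparison is with the route indicated by their main text and the literature on which it relies.

## 2 Preliminaries

### 2.1 Notations and Basic Set-up

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, which holds one subject's primary data and $M$ sets of secondary data. The law of $Z$, the number $M$ and all dimensions are fixed.

The primary estimating function is $f(Z;\beta)$, with target $\beta_0$. The $m$-th working function is $g_m(Z;\theta_m)\in\mathbb R^{r_m}$, with target $\theta_m^*\in\mathbb R^{p_m}$. The $q_m\times p_m$ matrix $H_m$ selects the zero coordinates of $\theta_m^*$. Stacking the $g_m$ and the $\theta_m$ gives $G(Z;\Theta)$, with target $\Theta^*$.

A subscript $i$ denotes evaluation at $Z_i$, a bar a sample average, and a dot a Jacobian. We write $|\cdot|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one". With all functions evaluated at their targets, put

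$$\Gamma=E\dot f,\qquad \Sigma=E ff^T,\qquad \Lambda=EfG^T,\qquad \mathcal A=EGG^T,$$

$$\Lambda_m=Efg_m^T,\qquad A_m=Eg_mg_m^T,\qquad B_m=E\dot g_m,\qquad C_m=(B_m^TA_m^{-1}B_m)^{-1}.$$

The SCAD penalty $\rho_\tau$ is continuous and nonnegative. It equals $\tau t$ for $0\le t\le\tau$ and $(a+1)\tau^2/2$ for $t\ge a\tau$, where $a>2$ is fixed. We use nothing else about it.

### 2.2 Regularity Conditions

**(C1)** Near $\beta_0$, $f$ is continuously differentiable and $|\dot f|$ is bounded by an integrable variable. Also $Ef(Z;\beta_0)=0$, $E|f(Z;\beta_0)|^2<\infty$, and $\Gamma$ is nonsingular.

**(C2)** Near $\theta_m^*$, each $g_m$ is continuously differentiable with $|g_m|\le b(Z)$ and $|\dot g_m|\le d(Z)$, where $Eb^2+Ed<\infty$. Also $Eg_m(Z;\theta_m^*)=0$, $A_m$ is nonsingular, and $B_m$ has full column rank.

**(C3)** The tuning parameters satisfy $\tau_m\to0$ and $\sqrt n\,\tau_m\to\infty$, in probability if they are random.

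Condition (C2) is weaker than its counterpart in Qin and Lawless (1994), which involves third moments and second derivatives.

As in that paper and in Fan and Li (2001), the theorems concern solutions near the targets. We minimize over a sufficiently small closed ball $N_m$ centered at $\theta_m^*$, and solve equations in such a ball centered at $\beta_0$. The radii do not depend on $n$, and any measurable choice of minimizer is allowed. Proposition 1 treats global solutions.

## 3 The PEPSI Framework

### 3.1 Single Secondary Data

With $\log x=-\infty$ for $x\le0$, define

$$L_m(\theta,\lambda)=\sum_{i=1}^n\log\{1+\lambda^Tg_{mi}(\theta)\},\qquad l_m(\theta)=\sup_\lambda L_m(\theta,\lambda)\ge0 .$$

Since $L_m$ is concave in $\lambda$, its maximizer $\lambda_m(\theta)$ is the usual empirical likelihood multiplier. The estimate $\hat\theta_m$ minimizes

$$l_{pm}(\theta)=l_m(\theta)+n\sum_{j=1}^{p_m}\rho_{\tau_m}(|\theta_j|)$$

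over $N_m$. A minimizer exists because $l_m$, a supremum of continuous functions, is lower semicontinuous.

The estimator $\hat\beta_{PSI}$ solves

$$\sum_{i=1}^n\hat p_if_i(\beta)=0 \tag{1}$$

with $n\hat p_i=\{1+\lambda_m(\hat\theta_m)^Tg_{mi}(\hat\theta_m)\}^{-1}$. Its variance involves

$$S_m=A_m^{-1}-A_m^{-1}B_mC_mB_m^TA_m^{-1},$$

$$P_m=A_m^{-1}B_mC_mH_m^T(H_mC_mH_m^T)^{-1}H_mC_mB_m^TA_m^{-1}.$$

Products over an empty dimension are zero, so $P_m=0$ if $q_m=0$.

**Theorem 1.** *Under (C1)–(C3), $H_m\hat\theta_m=0$ w.h.p. The estimator $\hat\beta_{PSI}$ exists w.h.p. and is consistent, and $\sqrt n(\hat\beta_{PSI}-\beta_0)\to N(0,V_{PSI})$ in distribution, where*

$$V_{PSI}=\Gamma^{-1}(\Sigma-\Lambda_mS_m\Lambda_m^T-\Lambda_mP_m\Lambda_m^T)\Gamma^{-T}.$$

### 3.2 Multiple Secondary Data

Put $R_m=A_m(S_m+P_m)$, $R=\operatorname{diag}(R_1,\dots,R_M)$ and $W=R\mathcal AR^T$. Let $K$ be the rank of $W$. Let $\Phi$ be the diagonal matrix of its $K$ positive eigenvalues, and let $U$ hold corresponding orthonormal eigenvectors. Thus $U\Phi^{-1}U^T$ is the Moore–Penrose inverse $W^+$.

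The sample version $\hat R$ replaces $A_m$ and $B_m$ by averages at $\hat\theta_m$, and $H_m$ by the matrix selecting the $\hat q_m$ zero coordinates of $\hat\theta_m$. Let $\hat W$ be the sample variance matrix, centered or not, of the vectors $\hat RG_i(\hat\Theta)$. Let $\hat\Phi$ and $\hat U$ hold its leading $\hat K$ eigenvalues and eigenvectors. The estimator $\hat\beta_{PEPSI}$ solves (1) with

$$n\hat p_i=1-\hat\mu^TG_i(\hat\Theta),\qquad \hat\mu=\hat R^T\hat U\hat\Phi^{-1}\hat U^T\hat R\,\bar G(\hat\Theta). \tag{2}$$

Deng et al. take $\hat K$ to be the rank of $\hat W$, or approximate it by $\sum_m(r_m-p_m+\hat q_m)$. We allow any rule satisfying the following condition.

**(C4)** $\hat K=K$ w.h.p.

**Theorem 2.** *Under (C1)–(C4), $\hat\beta_{PEPSI}$ exists w.h.p. and is consistent, and $\sqrt n(\hat\beta_{PEPSI}-\beta_0)\to N(0,V_{PEPSI})$ in distribution, where*

$$V_{PEPSI}=\Gamma^{-1}(\Sigma-\Lambda R^TU\Phi^{-1}U^TR\Lambda^T)\Gamma^{-T}.$$

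*For both of the above rules, (C4) follows from (C2) and (C3) whenever $W$ and $R$ have equal rank, and in particular whenever $\mathcal A$ is nonsingular.*

The proof uses only two properties of $\hat\theta_m$: it is root-$n$ consistent, and w.h.p. it has the correct zero pattern. The theorem therefore holds for any secondary estimates with these properties, efficient or not.

**Corollary 1.** *Under (C1)–(C4), let $\tilde\beta$ be a consistent estimator satisfying*

$$\bar f(\tilde\beta)+\sum_{m=1}^MF_m\bar g_m(\hat\theta_m)=o_p(n^{-1/2})$$

*for fixed matrices $F_m$. Then $\tilde\beta$ is asymptotically normal, with asymptotic variance at least $V_{PEPSI}$ in the positive semidefinite order.*

The next result covers global solutions and data-driven tuning.

**Proposition 1.**

*(a) Let $\beta$ and each $\theta_m$ range over compact sets with the targets in their interiors. On these sets, suppose that $f$ and $g_m$ are continuous, $|f|$ has an integrable bound, $|g_m|\le b$, and $Ef$ and $Eg_m$ vanish only at the targets. Suppose also that $\tau_m^2\max_ib_i\to_p0$, as holds when $\tau_m=O(n^{-1/4})$. Then Theorems 1 and 2, under their stated conditions, apply to any global minimizers of the $l_{pm}$ and any root of (1).*

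*(b) Let $\hat\theta_{m,\tau}$ be the minimizer over $N_m$ at tuning value $\tau$. Choose $\tau$ to minimize*

$$2l_m(\hat\theta_{m,\tau})+c_m\log(n)\,\#\{j:\hat\theta_{mj,\tau}\ne0\},$$

*with $c_m>0$ fixed, over a finite grid that contains a value satisfying (C3). Then Theorem 2 holds with this requirement in place of (C3).*

## 4 Discussion

The proof separates two roles of the secondary fit. The PSI weights depend on the empirical likelihood multiplier itself, so Theorem 1 uses a first-order condition. The PEPSI weights apply the projection $R$ explicitly, so Theorem 2 does not. The result for several outcomes is thus the easier one, and we prove it first.

Conditions like (C4) are familiar from the theory of estimated generalized inverses (Andrews, 1987). Example 1 below shows that Theorem 2 is false without it, for both rules for $\hat K$. Example 2 shows that (C3) alone does not make a global minimizer consistent, which explains the extra tuning restriction in Proposition 1(a).

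Our limits are pointwise in the law of $Z$. They do not cover growing dimensions, coefficients that shrink with $n$, or the error of a numerical optimizer.

## 5 Supplementary Material: Proofs

Sections 5.1–5.4 contain the whole proof of Theorem 2.

### 5.1 Elementary Facts

**Averages.** Let $u(Z;t)$ be continuous in $t$ near $t_0$ and bounded there by an integrable variable. Let $w_i$ be any random weights with $\max_i|w_i-1|\to_p0$, and put $\Psi(t)=n^{-1}\sum_iw_iu_i(t)$. The triangle inequality and the law of large numbers give

$$\sup_{|t-t_0|\le\delta}|\Psi(t)-Eu(Z;t_0)|\le E\sup_{|t-t_0|\le\delta}|u(Z;t)-u(Z;t_0)|+o_p(1). \tag{3}$$

The expectation on the right tends to zero with $\delta$ by dominated convergence. Hence $\Psi(t_n)\to_pEu(Z;t_0)$ whenever $t_n\to_pt_0$.

Now let $u$ be $f$ or $g_m$, let $t_0$ be its target, and put $D=E\dot u(Z;t_0)$. Apply (3) to $\dot u$ and integrate along segments. For each $\epsilon>0$ this gives a fixed ball about $t_0$ on which, w.h.p.,

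$$|\Psi(t)-\Psi(t')-D(t-t')|\le\epsilon|t-t'|\quad\text{for all }t,t'. \tag{4}$$

In particular, $\Psi(t_n)=\Psi(t_0)+D(t_n-t_0)+o_p(|t_n-t_0|)$ whenever $t_n\to_pt_0$.

We also use $\max_ib_i=o_p(\sqrt n)$, which holds because $Eb^2<\infty$ implies $nP(b>\epsilon\sqrt n)\to0$.

**The kernel of $R_m$.** Drop the subscript $m$ and set $J=C-CH^T(HCH^T)^{-1}HC$. The definitions give

$$R=I-BJB^TA^{-1},\qquad HJ=0,\qquad JC^{-1}v=v\ \text{ if }Hv=0. \tag{5}$$

If $Hv=0$, then $RBv=Bv-BJC^{-1}v=0$. Conversely, if $Rx=0$, then $x=B(JB^TA^{-1}x)$ lies in $B(\ker H)$. Therefore

$$\ker R_m=B_m(\ker H_m),\qquad \operatorname{rank}R_m=r_m-p_m+q_m. \tag{6}$$

The same algebra applies to the sample versions.

### 5.2 The Secondary Estimates

In this subsection we fix $m$, drop it from the notation, and assume (C2) and (C3).

**Lemma 1.**

*(a) W.h.p., $\sqrt n\,|\bar g(\theta)|\le l(\theta)+\overline{b^2}$ for all $\theta\in N$.*

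*(b) If $\theta_n=\theta^*+O_p(n^{-1/2})$, then $\lambda(\theta_n)$ exists w.h.p., $\lambda(\theta_n)=O_p(n^{-1/2})$, and $l(\theta_n)=O_p(1)$.*

*Proof.* For $|x|\le1/2$,

$$x-x^2\le\log(1+x)\le x-x^2/4 .$$

These bounds apply to every term of $L(\theta,\lambda)$ when $|\lambda|=t$ and $t\max_ib_i\le1/2$. The latter holds w.h.p. if $t=O_p(n^{-1/2})$.

(a) Taking $\lambda$ of length $t$ in the direction of $\bar g(\theta)$ gives

$$l(\theta)/n\ge t|\bar g(\theta)|-t^2\,\overline{b^2}. \tag{7}$$

Set $t=n^{-1/2}$.

(b) By (4) and the central limit theorem, $\bar g(\theta_n)=O_p(n^{-1/2})$. By (3), the least eigenvalue of $\overline{gg^T}(\theta_n)$ exceeds a constant $\sigma>0$ w.h.p. Put $t=4|\bar g(\theta_n)|/\sigma+n^{-1/2}$. On the sphere $|\lambda|=t$,

$$L(\theta_n,\lambda)/n\le t|\bar g(\theta_n)|-\sigma t^2/4<0=L(\theta_n,0).$$

By concavity, $L(\theta_n,\cdot)$ attains its supremum, and does so only inside this sphere. Finally, $\log(1+x)\le x$ gives $l(\theta_n)\le nt|\bar g(\theta_n)|=O_p(1)$. ∎

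**Lemma 2.** *We have $\hat\theta=\theta^*+O_p(n^{-1/2})$, and w.h.p. $\hat\theta$ and $\theta^*$ have the same zero coordinates.*

*Proof.* Choose $N$ small enough for two properties to hold. First, the coordinates that are nonzero at $\theta^*$ stay bounded away from zero on $N$. Second, for some $c>0$, w.h.p. $|\bar g(\theta)-\bar g(\theta^*)|\ge c|\theta-\theta^*|$ on $N$. The second is possible by (4), since $B$ has full column rank.

*Comparison with $\theta^*$.* As $\tau\to0$, the penalty on the nonzero coordinates is w.h.p. constant on $N$. So $\theta^*$ minimizes the penalty over $N$, and $l_p(\hat\theta)\le l_p(\theta^*)$ forces $l(\hat\theta)\le l(\theta^*)$. Both parts of Lemma 1 now give

$$c\sqrt n\,|\hat\theta-\theta^*|\le\sqrt n\,|\bar g(\theta^*)|+l(\hat\theta)+\overline{b^2}=O_p(1). \tag{8}$$

*Comparison with the zeroed estimate.* Obtain $\theta^\circ$ from $\hat\theta$ by setting to zero the coordinates selected by $H$. Since $|\theta^\circ-\theta^*|\le|\hat\theta-\theta^*|$, the point $\theta^\circ$ lies in $N$, and $\lambda^\circ=\lambda(\theta^\circ)=O_p(n^{-1/2})$ by Lemma 1(b).

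By (8) and (C3), the altered coordinates are w.h.p. smaller than $\tau$ in absolute value, where the penalty is linear. Hence, w.h.p.,

$$n\tau|\hat\theta-\theta^\circ|\le l(\theta^\circ)-l(\hat\theta)\le L(\theta^\circ,\lambda^\circ)-L(\hat\theta,\lambda^\circ)\le2n|\lambda^\circ|\,\bar d\,|\hat\theta-\theta^\circ|.$$

The first inequality uses $l_p(\hat\theta)\le l_p(\theta^\circ)$ and the fact that the $\ell_1$ norm dominates the Euclidean norm. The second holds because $l(\hat\theta)$ is a supremum over $\lambda$. The third holds because $\log(1+x)$ is 2-Lipschitz on $|x|\le1/2$ and $g_i$ is $d_i$-Lipschitz on $N$.

Since $2|\lambda^\circ|\bar d=O_p(n^{-1/2})$ is w.h.p. smaller than $\tau$, we conclude that $\hat\theta=\theta^\circ$ w.h.p. The other coordinates are nonzero throughout $N$. ∎

### 5.3 The Re-weighted Equation

**Lemma 3.** *Assume (C1) and (C2). Suppose that*

$$n\hat p_i=1-w_i\hat\mu^TG_i(\hat\Theta),\qquad \hat\mu=\Omega\bar G(\Theta^*)+o_p(n^{-1/2}),$$

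*where $\hat\Theta\to_p\Theta^*$, $\max_i|w_i-1|\to_p0$, and $\Omega$ is a fixed symmetric matrix with $\Omega\mathcal A\Omega=\Omega$. Then w.h.p. (1) has a unique root $\hat\beta$ in a fixed ball about $\beta_0$, and*

$$\sqrt n(\hat\beta-\beta_0)\to N\big(0,\ \Gamma^{-1}(\Sigma-\Lambda\Omega\Lambda^T)\Gamma^{-T}\big)$$

*in distribution.*

*Proof.* Let $\Psi(\beta)=\sum_i\hat p_if_i(\beta)$. The variable $|f(Z;\beta_0)|\,b(Z)$ is integrable by the Cauchy–Schwarz inequality, so (3) yields

$$\Psi(\beta_0)=\bar f(\beta_0)-\Big\{\frac1n\sum_iw_if_i(\beta_0)G_i^T(\hat\Theta)\Big\}\hat\mu=\bar f(\beta_0)-\Lambda\Omega\bar G(\Theta^*)+o_p(n^{-1/2}).$$

The vector $f-\Lambda\Omega G$ has mean zero and variance $\Sigma-\Lambda\Omega\Lambda^T$. Hence $\sqrt n\,\Psi(\beta_0)$ is asymptotically normal with this variance.

Since $\hat\mu=O_p(n^{-1/2})$, we have $\max_i|n\hat p_i-1|\to_p0$, so (4) applies to $\Psi$. Thus $\beta\mapsto\beta-\Gamma^{-1}\Psi(\beta)$ is w.h.p. $\tfrac12$-Lipschitz on a fixed closed ball about $\beta_0$. It moves the center by $O_p(n^{-1/2})$, so w.h.p. it maps the ball into itself.

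Its unique fixed point $\hat\beta$ satisfies $|\hat\beta-\beta_0|\le2|\Gamma^{-1}\Psi(\beta_0)|=O_p(n^{-1/2})$. By (4) again, $\hat\beta-\beta_0=-\Gamma^{-1}\Psi(\beta_0)+o_p(n^{-1/2})$. ∎

### 5.4 Proof of Theorem 2

By Lemma 2 and (4),

$$\bar g_m(\hat\theta_m)=\bar g_m(\theta_m^*)+B_m(\hat\theta_m-\theta_m^*)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

W.h.p. $\hat\theta_m-\theta_m^*$ lies in $\ker H_m$, so by (6) the matrix $R_m$ annihilates $B_m(\hat\theta_m-\theta_m^*)$. Therefore

$$R\bar G(\hat\Theta)=R\bar G(\Theta^*)+o_p(n^{-1/2}). \tag{9}$$

Lemma 2 and (3) also give $\hat R\to_pR$ and $\hat W\to_pW$.

Take a continuous function $\phi:\mathbb R\to\mathbb R$ that vanishes near zero and equals $1/x$ near each positive eigenvalue of $W$. Applied to eigenvalues, $\phi$ defines a continuous map on symmetric matrices, as one sees by approximating it with polynomials. The ordered eigenvalues of $\hat W$ converge to those of $W$. So by (C4), w.h.p.,

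$$\hat U\hat\Phi^{-1}\hat U^T=\phi(\hat W),\qquad\text{and}\qquad \phi(\hat W)\to_p\phi(W)=W^+ .$$

Substituting in (2) gives $\hat\mu=\Omega\bar G(\Theta^*)+o_p(n^{-1/2})$ with $\Omega=R^TW^+R$. Since $\Omega\mathcal A\Omega=R^TW^+WW^+R=\Omega$, Lemma 3 with $w_i=1$ gives existence, consistency and the stated limit.

For the last assertion, suppose that $K=\operatorname{rank}R$. The convergence $\hat W\to_pW$ did not use (C4). Together with Lemma 2 and (6), it shows that w.h.p.

$$K\le\operatorname{rank}\hat W\le\operatorname{rank}\hat R=\sum_m(r_m-p_m+\hat q_m)=K.$$

Both rules thus satisfy (C4). ∎

### 5.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Only one secondary model is involved, so take $M=1$ and drop the subscript. Lemma 2 gives $H\hat\theta=0$ w.h.p. Put $\hat\lambda=\lambda(\hat\theta)$ and $w_i=n\hat p_i$. By Lemmas 1 and 2, $\hat\lambda=O_p(n^{-1/2})$, so $\max_i|w_i-1|\to_p0$.

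The weights satisfy the identity $w_i=1-w_i\hat\lambda^Tg_i(\hat\theta)$. Inserting it in the multiplier equation $\sum_iw_ig_i(\hat\theta)=0$ and using (3), we obtain

$$\bar g(\hat\theta)=A\hat\lambda+o_p(n^{-1/2}). \tag{10}$$

The $\lambda$-derivative of the multiplier equation is $-\sum_iw_i^2g_ig_i^T$, which is nonsingular w.h.p. By the implicit function theorem, $\lambda(\theta)$ is differentiable at $\hat\theta$. As $\partial_\lambda L=0$ there,

$$\nabla l(\hat\theta)=\sum_iw_i\dot g_i(\hat\theta)^T\hat\lambda=n\{B^T\hat\lambda+o_p(n^{-1/2})\}.$$

W.h.p. $\hat\theta$ is interior to $N$ and the penalty is constant along $\ker H$, so this gradient is orthogonal to $\ker H$. The symmetric matrix $J$ has its columns in $\ker H$. Hence $JB^T\hat\lambda=o_p(n^{-1/2})$.

By (5) and (10), it follows that $(I-R)\bar g(\hat\theta)=o_p(n^{-1/2})$. Adding (9) gives

$$\bar g(\hat\theta)=R\bar g(\theta^*)+o_p(n^{-1/2}). \tag{11}$$

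Thus $\hat\lambda=\Omega\bar g(\theta^*)+o_p(n^{-1/2})$ with $\Omega=A^{-1}R=S+P$. By (5) and (6), $R(I-R)=0$, so $\Omega A\Omega=A^{-1}R^2=\Omega$. Apply Lemma 3 with $\hat\mu=\hat\lambda$. ∎

*Proof of Corollary 1.* Put $F=(F_1,\dots,F_M)$ and $h=RG(Z;\Theta^*)$. By (4) and (11),

$$\tilde\beta-\beta_0=-\Gamma^{-1}\{\bar f(\beta_0)+F\bar h\}+o_p(n^{-1/2}).$$

The variance of $f+Fh$ is smallest when $-Fh$ is the least-squares projection of $f$ on $h$. This projection is $E(fh^T)(Ehh^T)^+h=\Lambda R^TW^+h$. Its residual has variance $\Sigma-\Lambda R^TW^+R\Lambda^T$, which gives $V_{PEPSI}$. ∎

### 5.6 Proof of Proposition 1 and Two Examples

*Proof of (a).* Drop the subscript $m$. Cover the parameter set outside the interior of $N$ by finitely many balls on which (3) keeps $\bar g$ away from zero. Then w.h.p. $|\bar g|\ge c>0$ on that set. For a constant $\kappa>0$, inequality (7) with $t=\kappa\tau^2$ gives

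$$\inf_{\theta\notin N}l_p(\theta)\ge n\tau^2\{\kappa c-o_p(1)\}.$$

On the other hand, Lemma 1(b) and (C3) give $l_p(\theta^*)\le n\tau^2\{p(a+1)/2+o_p(1)\}$. Taking $\kappa$ large shows that w.h.p. every global minimizer lies in $N$.

The weights therefore satisfy $\max_i|n\hat p_i-1|\to_p0$ as before. The same covering argument, applied to $\sum_i\hat p_if_i$, excludes roots outside the ball about $\beta_0$. ∎

*Proof of (b).* Every point of $N_m$ is nonzero in the coordinates where $\theta_m^*$ is nonzero. Let $e$ count the further nonzero coordinates of the selected estimate. By Lemmas 1 and 2, the candidate satisfying (C3) has $l_m=O_p(1)$ and w.h.p. no such coordinates. Comparing with it gives

$$2l_m(\hat\theta_m)+c_me\log n=O_p(1).$$

Both terms are nonnegative, so $e=0$ w.h.p. and $l_m(\hat\theta_m)=O_p(1)$. Inequality (8) then gives the root-$n$ rate. The conclusions of Lemma 2 hold, and Section 5.4 applies unchanged. ∎

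**Example 1: (C4) cannot be dropped.** Let $X$ and $Y-1$ be independent standard normal variables, assume (C3), and take

$$f=Y-\beta,\qquad g_1=X-\theta_1,\qquad g_2=\big(X+(\theta_2-1)^2,\ Y-\theta_2\big)^T.$$

Conditions (C1) and (C2) hold with $\beta_0=\theta_2^*=1$ and $\theta_1^*=0$. Here $RG=(X,X,0)^T$, so $K=1$ and $V_{PEPSI}=1$.

Put $\delta=\hat\theta_2-1$. By (11), $\delta=\bar Y-1+o_p(n^{-1/2})$, so $\delta\ne0$ w.h.p. Also w.h.p. $\hat R_1g_{1i}(\hat\theta_1)=X_i$. By (6), the kernel of $\hat R_2$ is spanned by $(2\delta,-1)^T$. Hence $\hat R_2g_{2i}(\hat\theta_2)$ is a nonzero vector, the same for all $i$, multiplied by

$$(1,\,2\delta)\,g_{2i}(\hat\theta_2)=X_i+2\delta(Y_i-1-\delta/2).$$

Thus $\hat RG_i(\hat\Theta)$ is an injective linear image of $u_i=(X_i,\ Y_i-1-\delta/2)^T$, whose sample variance matrix $V_n$ tends to $I$. Both rules give $\hat K=2$ w.h.p., and (2) becomes $n\hat p_i=1-u_i^TV_n^{-1}\bar u$. Then $\sum_i\hat p_i\to_p1$, and

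$$\sum_i\hat p_i(Y_i-1)=(\bar Y-1)-(\bar Y-1-\delta/2)+o_p(n^{-1/2})=\delta/2+o_p(n^{-1/2}).$$

So $\sqrt n(\hat\beta_{PEPSI}-1)$ tends to $N(0,1/4)$, although $V_{PEPSI}=1$.

**Example 2: (C3) does not make global minimizers consistent.** Let $g=Y-\theta$ with $Y\sim N(1,1)$, $\theta\in[-2,2]$ and $\tau=(\log n)^{-1/8}$. W.h.p. $\bar Y>0$, and $L(0,\lambda)$ is finite only if $\lambda<1/|\min_iY_i|$. Hence

$$l_p(0)\le\frac{n\bar Y}{|\min_iY_i|}=O_p\{n(\log n)^{-1/2}\}=o_p(n\tau^2).$$

For large $n$, the penalty alone equals $n(a+1)\tau^2/2$ on $[1/2,3/2]$. So w.h.p. no global minimizer lies in that interval.

## References

D. W. K. Andrews. Asymptotic results for generalized Wald tests. *Econometric Theory*, 3:348–358, 1987.

K. Back and D. P. Brown. Implied probabilities in GMM estimators. *Econometrica*, 61:971–975, 1993.

J. Chang, C. Y. Tang, and T. T. Wu. A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Annals of Statistics*, 46:3185–3216, 2018.

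C. Chen, P. Han, and F. He. Improving main analysis by borrowing information from auxiliary data. *Statistics in Medicine*, 41:567–579, 2022.

C. Chen, M. Wang, and S. Chen. An efficient data integration scheme for synthesizing information from multiple secondary datasets for the parameter inference of the main analysis. *Biometrics*, 2023.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68, 2018.

D. Deng, P. Han, S. Chen, M. Wang, and C. Chen. A new integrative learning framework for integrating multiple secondary outcomes into primary outcome analysis: a case study on liver health. arXiv:2507.18865, 2025.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

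C. Leng and C. Y. Tang. Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika*, 99:703–716, 2012.

W. K. Newey and R. J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72:219–255, 2004.

J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander, editor, *Probability and Statistics*, pages 213–234. Wiley, 1959.

A. B. Owen. Empirical likelihood ratio confidence regions. *Annals of Statistics*, 18:90–120, 1990.

J. Qin and J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 22:300–325, 1994.
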